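# A one-inequality proof of the local convergence of Newton's method under a gamma-type condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and Hilout stated a local convergence theorem for Newton's method in Banach space under a $(\gamma_0,\gamma)$-condition with $0<\gamma_0\le\gamma$. That theorem is false as stated. Its convergence radius is valid exactly when $\gamma_0\le(2\sqrt5-4)\gamma$, and its error estimate needs correction. We prove the sharp form of the theorem under the same condition. Invertibility of the derivative, the error estimate and uniqueness all come from substitutions in one inequality. An analytic map in three variables shows that the corrected radius and estimate cannot be improved.

*2020 Mathematics Subject Classification:* 65J15, 47J25, 49M15.

*Key words and phrases:* Newton's method, Banach space, local convergence, gamma-type condition, sharp radius.

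## 1. Introduction

Let $\mathcal X$ and $\mathcal Y$ be Banach spaces, let $\mathcal D\subseteq\mathcal X$ be convex, and let $F:\mathcal D\to\mathcal Y$ be Fréchet differentiable. We consider a solution $x^\star$ of

$$F(x)=0 \tag{1.1}$$

at which $F'$ is invertible. Such equations describe equilibria, stationary points and solutions of boundary value problems, and they are commonly solved by Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0). \tag{1.2}$$

A local theorem gives an open ball $U(x^\star,r)$ of admissible starting points, a bound on the errors, and a ball containing no other solution.

For analytic operators, results in terms of a constant $\gamma$ go back to Smale [7]; see [6] for an exposition. Wang [8] and Ferreira [3], [4] obtained optimal radii under general majorant conditions. Argyros and Hilout [1, Theorems 2.3 and 2.4] use a constant $\gamma_0$ for the second derivative at $x^\star$ and a constant $\gamma\ge\gamma_0$ for the third derivative. They assert convergence on a ball of radius $r_0\ge(5-\sqrt{13})/(6\gamma)$. This note answers the following question:

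*How much of that theorem is true, and how little is needed to prove it?*

The theorem cannot be proved as printed. For some admissible constants, including $\gamma_0=\gamma$, Newton's method can cycle inside the asserted ball. In Section 2 we prove the corrected statement (Theorem 2.3) and show that it is sharp (Proposition 2.4). We then determine which assertions of [1] survive (Proposition 2.5).

The radii and the estimate in Theorem 2.3 are not new. They are what [8] and [4, Theorem 2] give for the majorant $\varphi(t)-t$, with $\varphi$ as below. For analytic maps with $\gamma_0=\gamma$ they appear in [6, Theorem 4.8 and Exercise 4.3].

The simplification lies in the proof. The established argument uses three separate estimates: one for $F'(x)^{-1}$, one for the linearization error, and one for uniqueness [4, Lemmas 6, 7 and 10]. Here Lemma 2.2, obtained by differentiating one function, replaces all three. We need neither a bound on $\|F'(x)^{-1}\|$ nor a scalar comparison sequence. The note ends with a numerical example.

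## 2. Local convergence of Newton's method (1.2)

Fix $\gamma_0>0$ and $\gamma>0$, in either order of size. For $|t|<1/\gamma$ put

$$\varphi(t)=\gamma_0t^2+\frac{\gamma^2t^3}{1-\gamma t},\qquad\text{so that}\qquad \varphi''(0)=2\gamma_0,\quad \varphi'''(t)=\frac{6\gamma^2}{(1-\gamma t)^4}.$$

On $[0,1/\gamma)$ we split $\varphi'=A+B$, where

$$
\begin{aligned}
A(t)&=t\int_0^1(1-s)\,\varphi''(st)\,ds=\gamma_0t+\sum_{k\ge2}(\gamma t)^k,\\
B(t)&=t\int_0^1 s\,\varphi''(st)\,ds=\gamma_0t+\sum_{k\ge2}k(\gamma t)^k.
\end{aligned}
$$

Note that $tA(t)=\varphi(t)$. Both $A$ and $B$ increase strictly from $0$ to $\infty$, so the equations

$$A(\rho)+2B(\rho)=1,\qquad A(\sigma)=1$$

define radii $0<\rho<\sigma<1/\gamma$. For $\gamma_0=\gamma$ they are $\rho=(5-\sqrt{17})/(4\gamma)$ and $\sigma=1/(2\gamma)$. The function

$$c(t)=\frac{B(t)/t}{1-A(t)-B(t)},\qquad c(0)=\gamma_0,$$

is positive and increasing on $[0,\rho]$, and $\rho\,c(\rho)=1$.

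**Definition 2.1.** Let $F:\mathcal D\to\mathcal Y$ be three times Fréchet differentiable, and let $x^\star$ be a zero of $F$ in the interior of $\mathcal D$. The *$(\gamma_0,\gamma)$-condition* holds at $x^\star$ if $F'(x^\star)$ has a bounded inverse and

$$\|F'(x^\star)^{-1}F''(x^\star)\|\le2\gamma_0,\qquad \|F'(x^\star)^{-1}F'''(x)\|\le\frac{6\gamma^2}{(1-\gamma\|x-x^\star\|)^4}$$

for all $x\in\mathcal D\cap U(x^\star,1/\gamma)$.

This is the condition of [1, Definition 2.1], where $F'''(x^\star)$ is printed but $F'''(x)$ is used. The requirement that a ball lie in $\mathcal D$ will be stated separately.

Replacing $F$ by $x\mapsto F'(x^\star)^{-1}F(x^\star+x)$ preserves the condition and only translates the zeros and the Newton iterates. We call $F$ *normalized* if $x^\star=0$ and $F'(0)=I$.

Besides elementary calculus, we use two standard facts.

- *Mean value inequality* [2, (8.5.1)]. If $u$ is Banach-valued, $v$ is real-valued, both are differentiable on $[0,1]$, and $\|u'\|\le v'$, then $\|u(1)-u(0)\|\le v(1)-v(0)$.
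- *Banach's lemma.* A bounded linear operator $T$ on $\mathcal X$ with $\|T-I\|<1$ has a bounded inverse.

The next proof borrows the classical device behind Taylor's formula: move the base point of the expansion and keep the point of evaluation fixed.

**Lemma 2.2.** *Let $F$ be normalized and satisfy the $(\gamma_0,\gamma)$-condition. If $x\in\mathcal D$ and $t=\|x\|<1/\gamma$, then for every $y\in\mathcal X$,*

$$\|F(x)+F'(x)(y-x)-y\|\le A(t)\,\|y\|+B(t)\,\|y-x\|. \tag{2.1}$$

*Proof.* We have $\|F''(0)\|\le\varphi''(0)$ and $\|F'''(sx)\|\le\varphi'''(st)$ for $0\le s\le1$. Hence $\|F''(sx)\|\le\varphi''(st)$, by the mean value inequality. Put

$$H(s)=F(sx)+F'(sx)(y-sx).$$

Since $H(0)=y$, the left side of (2.1) is $\|H(1)-H(0)\|$. The first-order terms in $H'$ cancel, leaving $H'(s)=F''(sx)[x,\,y-sx]$. As $y-sx=(1-s)y+s(y-x)$, we get

$$\|H'(s)\|\le t\,\varphi''(st)\,\big((1-s)\|y\|+s\|y-x\|\big).$$

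Integrate over $[0,1]$. $\square$

**Theorem 2.3.** *Let $F$ satisfy the $(\gamma_0,\gamma)$-condition at $x^\star$. Then $x^\star$ is the only zero of $F$ in $\mathcal D\cap U(x^\star,\sigma)$.*

*Suppose also that $0<r\le\rho$ and $x_0\in U(x^\star,r)\subseteq\mathcal D$. Then the sequence (1.2) is well defined, stays in $U(x^\star,r)$ and converges to $x^\star$. The errors $d_n=\|x_n-x^\star\|$ satisfy*

$$d_{n+1}\le c(d_n)\,d_n^2=\frac{\gamma(1-\gamma d_n)^{-2}+\gamma_0-\gamma}{1-\varphi'(d_n)}\;d_n^2, \tag{2.2}$$

*and $d_n\le q^{2^n-1}d_0$, where $q=c(d_0)d_0<1$.*

*Proof.* Normalize $F$. We make three choices of $y$ in (2.1), writing $A,B$ for $A(t),B(t)$.

*Uniqueness.* If $F(x)=0$ and $t<\sigma$, take $y=x$. Then $\|x\|\le A\|x\|$ with $A<1$, so $x=0$.

*Invertibility.* Let $t<r$, so that $A+B<1$. Take $y=\lambda h$ with $h\in\mathcal X$, divide by $\lambda$, and let $\lambda\to\infty$. This gives $\|F'(x)h-h\|\le(A+B)\|h\|$. By Banach's lemma, $F'(x)$ is invertible.

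*Error estimate.* For the same $x$, take $y=x-F'(x)^{-1}F(x)$. Then $F(x)+F'(x)(y-x)=0$, so

$$\|y\|\le A\|y\|+B(\|y\|+t),\qquad\text{whence}\qquad\|y\|\le c(t)\,t^2\le t.$$

By induction the iterates exist, $d_n\le d_0<r$, and (2.2) holds. Since $c$ increases, $c(d_0)d_{n+1}\le(c(d_0)d_n)^2$. Therefore $d_n\le q^{2^n-1}d_0$, which tends to $0$ because $q<\rho\,c(\rho)=1$. $\square$

The convergence proof is complete. The remaining results show that its constants are optimal and compare them with those of [1].

Optimality under majorant conditions is usually shown with the odd extension of the majorant, which has a Newton cycle of period two; see [3] and [5, Lemma 10]. Here that function is not twice differentiable at $0$, so it does not satisfy Definition 2.1. We use a cycle of period three instead.

**Proposition 2.4.** *For all $\gamma_0,\gamma>0$ there is a real analytic map on a ball of $(\mathbb R^3,\|\cdot\|_1)$ that satisfies the $(\gamma_0,\gamma)$-condition at $0$ and has the following properties.*

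1. *For each $d_0\in(0,\rho)$, some starting point of norm $d_0$ gives equality in (2.2) for all $n$.*
2. *Newton's method has a cycle of period three on the sphere of radius $\rho$.*

*The uniqueness radius $\sigma$ is also optimal, already for scalar functions.*

*Proof.* Write $x=\sum\xi_ie_i$ in the standard basis, with indices modulo $3$. On $\mathcal D=U(0,1/\gamma)$ define

$$F(x)=x+\sum_{i=1}^3\big(\varphi(\xi_i)-\varphi'(\xi_i)\,\xi_{i+1}\big)e_{i+1}.$$

Then $F(0)=0$ and $F'(0)=I$. The only partial derivatives of order $k\ge2$ that can be nonzero are

$$\partial_i^kF=\big(\varphi^{(k)}(\xi_i)-\varphi^{(k+1)}(\xi_i)\xi_{i+1}\big)e_{i+1},\qquad \partial_i^{k-1}\partial_{i+1}F=-\varphi^{(k)}(\xi_i)\,e_{i+1}.$$

The Taylor coefficients of $\varphi$ are nonnegative. In particular, $\varphi^{(k)}$ is increasing and convex on $[0,1/\gamma)$. Each of these partial derivatives therefore has norm at most

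$$\varphi^{(k)}(|\xi_i|)+\varphi^{(k+1)}(|\xi_i|)\,|\xi_{i+1}|\le\varphi^{(k)}(|\xi_i|+|\xi_{i+1}|)\le\varphi^{(k)}(\|x\|_1).$$

For the $\ell^1$ norm, the norm of a multilinear map is the largest norm of its values on tuples of basis vectors. Thus $\|F^{(k)}(x)\|\le\varphi^{(k)}(\|x\|_1)$. The cases $k=2,3$ give the $(\gamma_0,\gamma)$-condition.

For $0<t\le\rho$ we have

$$F(te_1)=\begin{pmatrix}t\\ \varphi(t)\\0\end{pmatrix},\qquad F'(te_1)=\begin{pmatrix}1&0&-2\gamma_0t\\ \varphi'(t)&1-\varphi'(t)&0\\0&0&1\end{pmatrix}.$$

The determinant is $1-\varphi'(t)>0$, and the Newton iterate of $te_1$ is

$$\frac{t\varphi'(t)-\varphi(t)}{1-\varphi'(t)}\,e_2=c(t)\,t^2e_2.$$

By cyclic symmetry, Newton's method sends $te_i$ to $c(t)t^2e_{i+1}$. This proves property 1. Taking $t=\rho$ gives the cycle $\rho e_1\mapsto\rho e_2\mapsto\rho e_3\mapsto\rho e_1$.

Finally, the scalar function $x-\varphi(x)$ on $(-1/\gamma,1/\gamma)$ satisfies the condition at $0$ and vanishes at $\sigma$. $\square$

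For the comparison with [1], let $\gamma_0\le\gamma$ and $\delta=1-\gamma_0/\gamma$. The radius used there is $r_0=(1-t_0)/\gamma$, where $t_0\in(0,1)$ is a zero of

$$g_0(\tau)=-2\delta(1-\tau)\tau^2-3\tau^2+\tau+1.$$

We shall see that this zero is unique. When $\gamma_0=\gamma$, the radius equals $(5-\sqrt{13})/(6\gamma)$ and is called $r_1$ in [1].

Assuming $\overline U(x^\star,r_0)\subseteq\mathcal D$, Theorems 2.3 and 2.4 of [1] make three assertions.

- **(U)** The only zero of $F$ in $\overline U(x^\star,r_0)$ is $x^\star$.
- **(C)** For $x_0\in U(x^\star,r_0)$, the iterates exist, stay in that ball and converge to $x^\star$.
- **(E)** Their errors satisfy

$$d_{n+1}\le\frac{\gamma(1-\gamma d_n)^{-1}+\gamma_0-\gamma}{1-\varphi'(d_n)}\;d_n^2.$$

In (E) we follow the proofs in [1]. They use the derivative of the majorant $f_0$ where the statements print $g'$ or $g_0'$, and they require $f_0''(0)=2\gamma_0$, so that $f_0'=\varphi'-1$. Read literally, the bound [1, (2.6)] is negative for small $d_n>0$, because $g_0'(0)=1$. These misprints do not affect (U) or (C).

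**Proposition 2.5.** *Fix $0<\gamma_0\le\gamma$, and consider the operators that satisfy the $(\gamma_0,\gamma)$-condition with $\overline U(x^\star,r_0)\subseteq\mathcal D$.*

1. *Assertion (U) holds for all of them.*
2. *Assertion (C) holds for all of them if and only if $\gamma_0\le(2\sqrt5-4)\gamma$. In that case (2.2) holds for all $x_0\in U(x^\star,r_0)$.*
3. *Assertion (E) fails for some of them, with $x_0$ arbitrarily close to $x^\star$.*

*Proof.* Put $u=\gamma t$, $w(u)=u/(1-u)^2$ and $\psi(u)=g_0(1-u)/(1-u)^2$. Since $A(t)=u/(1-u)-\delta u$ and $B(t)=w(u)-\delta u$, expansion gives

$$\psi(u)=A(t)+B(t)+\frac{u}{1-u}-1=2u\big(w(u)-\delta\big)-\frac{5u^2-5u+1}{(1-u)^2}. \tag{2.3}$$

By the first expression, $\psi$ increases strictly from $-1$ to $\infty$ on $[0,1)$. Its only zero is thus $u_0=\gamma r_0$. The same expression shows that $u_0<1/2$ and $A(r_0)<1$. Hence $r_0<\sigma$, and part 1 follows from Theorem 2.3.

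By Theorem 2.3 and Proposition 2.4, (C) holds for all the operators if and only if $r_0\le\rho$. Let $v=(5-\sqrt5)/10$ be the only root of $5u^2-5u+1$ below $1/2$. Using (2.3), first at $u_0$ and then at $v$, we obtain

$$
\begin{aligned}
r_0\le\rho&\iff B(r_0)\le\frac{u_0}{1-u_0}\iff w(u_0)\le\delta\iff 5u_0^2-5u_0+1\le0\\
&\iff v\le u_0\iff\psi(v)\le0\iff w(v)\le\delta.
\end{aligned}
$$

Since $w(v)=5-2\sqrt5$, part 2 follows.

For $0<d_n<\rho$, the bound in (E) is strictly smaller than the bound (2.2), which is attained in Proposition 2.4. This proves part 3. $\square$

**Remark 2.6.** The error in [1] lies in its identity (2.3), whose integral has the weight $1-s$ where $s$ is needed. For normalized $F$ the correct identity is

$$F'(x)x-F(x)=\int_0^1 s\,F''(sx)[x,x]\,ds.$$

The wrong weight puts $A$ in place of $B$ in the numerator of $c$. The effect can be seen in one variable. Take $\gamma_0=\gamma=1$ and $F(x)=x-x^2/(1-x)$. Then $x_0=0.23$ lies in the ball of radius $r_1=0.2324\ldots$, but $x_1=-0.2847\ldots$ does not.

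We finish by returning to the numerical example of [1].

**Example 2.7.** Let $F(x)=e^x-1$ on $\mathcal D=(-1,1)$, with $x^\star=0$. The constants $\gamma_0=\gamma=1/2$ chosen in [1, Example 2.8] give $\rho=0.4384\ldots$, which is less than the radius $0.4648\ldots$ reported there.

Theorem 2.3 does not require $\gamma_0\le\gamma$, however, and we may take $\gamma_0=1/2$ and $\gamma=1/\sqrt6$. Indeed, $F''(0)=1=2\gamma_0$, $6\gamma^2=1$, and

$$|F'''(x)|\le e^{4\gamma|x|}\le(1-\gamma|x|)^{-4}\qquad(|x|<1).$$

For these constants $A(0.48)+2B(0.48)=0.982\ldots<1$, so $\rho>0.48$. For this particular equation, the radius reported in [1] is therefore valid and can be slightly enlarged.
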